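\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\veps}{\varepsilon}
\renewcommand{\L}{\mathscr{L}}
\renewcommand{\d}{\mathrm{d}}

\title{Approximating Hidden Reversible Processes by Langevin Factor Models: Three Factors Suffice and Two Do Not}
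\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how the latent dimension limits what a Langevin factor model can approximate. Such a model observes a stationary Langevin diffusion in $\R^d$ at a fixed sampling rate, through an unknown map and possibly with noise. No bounds are placed on the derivatives of the potential or of the map. For $d\ge3$, the limits in law of these models are exactly the sampled functions of stationary reversible continuous-time Markov processes. For $d\le2$, the dimension survives in the limit: no sequence of $d$-factor models converges to a factor model whose $C^1$ observation map has rank larger than $d$ at some point, with or without additive i.i.d.\ noise. The proof combines separators of planar graphs with the fact that Brownian motion in space misses rectifiable curves. We give two applications. First, the leading $\ell$ eigenfunctions of a $d$-dimensional Langevin diffusion can be arbitrarily close in law to independent unit-variance Ornstein--Uhlenbeck processes with given rates if and only if the largest rate is at most twice the smallest and either $\ell\le d$ or $d\ge3$. Second, for $k\le2$ the hypothesis of at most $k$ factors has tests of uniformly vanishing size that are consistent against all models of rank larger than $k$, while for $k\ge3$ no test has power above its size against any factor model.
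\end{abstract}

\section{Introduction}

Dynamic factor modeling rests on the premise that many observed series are driven by a few hidden ones. In its data-driven form, neither the dynamics of the factors nor their effect on the observations is given a parametric shape. Baker, Capponi and Sidaoui (2025), henceforth BCS, work with the model
\begin{equation}\label{eq:model}
\d\theta_t=-\nabla U(\theta_t)\,\d t+\sqrt2\,\d W_t,\qquad Z_t=H(\theta_t),
\end{equation}
where the dimension $d$ of $\theta$, the potential $U$ and the map $H:\R^d\to\R^m$ are all unknown. To forecast, they expand $H$ in the leading $\ell$ eigenfunctions of the generator of $\theta$. They then treat these eigenfunctions, evaluated along $\theta$, as an $\ell$-dimensional linear diffusion. The number $\ell$ may be much larger than $d$: their simulated example has $d=2$ and $\ell=10$.

This raises a basic question. \emph{Can a diffusion with $d$ sources of noise imitate one with more than $d$?} Exact imitation through a smooth map is impossible, because the quadratic covariation matrix has rank at most $d$. This says nothing about approximation, since rapidly varying matrices of rank $d$ can average to a matrix of any rank. Marginal distributions are no obstacle either, since a curve can come close to filling space. The same question decides whether the statement ``there are at most $d$ factors'' can be refuted by data.

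Fix a sampling step $\tau>0$ and a number $m\ge1$ of observed series. Let $\M_d$ be the set of laws of $(Z_{j\tau})_{j\in\Z}$ over all $d$-factor models, with observation noise allowed. Let $\overline{\M}_d$ be its closure under convergence of finite-dimensional distributions. Let $\mathcal R$ be the set of laws obtained when $\theta$ is replaced by an arbitrary stationary reversible Markov process in continuous time. Section \ref{sec:prelim} gives the precise definitions.

\begin{theorem}\label{thm:main}
For every $\tau>0$ and $m\ge1$,
\[
\overline{\M}_1\subsetneq\overline{\M}_2\subsetneq\overline{\M}_3=\overline{\M}_4=\cdots=\mathcal R .
\]
Moreover, consider a $D$-factor model \eqref{eq:model}, with or without additive i.i.d.\ noise, in which $H$ is $C^1$ and has rank $D$ at some point. Its law belongs to $\overline{\M}_d$ if and only if $D\le d$ or $d\ge3$.
\end{theorem}

We have three goals: (1) to prove the obstruction in dimensions one and two, which is the main new result (Theorem \ref{thm:rigid}); (2) to construct the approximations in dimension three, with control of the spectrum (Theorem \ref{thm:universal}); and (3) to draw the consequences for linear reduction and for inference on the number of factors.

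\subsection{Why the Plane Is Different}

In $\R^3$, potential wells can be joined by disjoint channels in any pattern. A Langevin diffusion can therefore imitate any finite reversible chain. In the plane, channels cannot cross, but this alone is not an obstruction. The observation map need not be injective, and the universal cover of any graph is a tree. What must be used is that the approximating process is \emph{stationary}, while nothing is known about its size, its weights or its mixing time.

We use stationarity through a hitting estimate. A planar graph has a nested family of separators, each made of three shortest paths. We show that one can name a separator, knowing only the present state, which the chain will hit at a later time with probability at least $3/8$. If lengths are measured through the observation map, the relevant part of this separator is mapped onto three curves of bounded length. Brownian motion in $\R^3$ does not hit such curves, so it cannot be a limit.

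\subsection{Applications}

Theorem \ref{thm:linear} determines when the leading eigenfunctions can be approximated in law by independent linear diffusions with the same variances. For $d\le2$ and $\ell>d$, the error is bounded below uniformly over all potentials. For $d\ge3$, the dimension imposes no restriction. In every dimension, the rates must lie within a factor of two of each other.

Theorem \ref{thm:test} concerns tests based on one trajectory. One or two factors can be rejected, with size tending to zero uniformly over the null hypothesis, whenever the true model has larger rank. Three factors cannot be rejected by any test, even if the spectral gap is bounded below.

Section \ref{sec:lit} discusses earlier work, and Section \ref{sec:prelim} fixes the setting. Sections \ref{sec:rigid} and \ref{sec:universal} prove the two halves of Theorem \ref{thm:main}. Section \ref{sec:apps} contains the applications, and Section \ref{sec:conclusion} concludes. The appendix contains the computation for the three-dimensional potential.

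\section{Related Literature}\label{sec:lit}

The approach of BCS builds on the anisotropic diffusion maps of Singer and Coifman (2008) and the diffusion Kalman filter of Shnitzer, Talmon and Slotine (2020). BCS compare each eigenfunction with a linear diffusion separately. The Brownian motions in those comparisons are in general dependent, so the joint law is left open. Identification of latent diffusions through injective maps is studied by Hasan et al.\ (2022) and Wang et al.\ (2026). Those results concern exact equality of laws and give no information on limits of models.

Jacod and Podolskij (2013) test the rank of the volatility matrix of a fixed semimartingale as the sampling step tends to zero. Fefferman, Mitter and Narayanan (2016) test the manifold hypothesis for independent data under bounds on volume and reach. We keep the sampling step fixed and impose no such bounds. Our impossibility result is of the type found by Bahadur and Savage (1956). To build tests we follow Ryabko (2012), who showed that closedness and stability under ergodic decomposition make a hypothesis testable.

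A contrast between two and three dimensions is known in spectral geometry and in homogenization. Colin de Verdi\`ere (1987) prescribes finitely many eigenvalues in dimension at least three by imitating a complete graph, and our construction uses this idea. On surfaces, multiplicities are bounded in terms of the genus (Cheng, 1976). Closest to our theorem, Camar-Eddine and Seppecher (2002) obtain general nonlocal Dirichlet forms as limits of diffusion energies in dimension three, while Briane and Casado-D\'iaz (2007) show that limits of equicoercive energies in dimension two stay local. In those works the limit lives on the original domain. Here the observation maps vary freely, so the limit lives on a new space whose dimension is the quantity in question.

Restrictions on planar random walks appear in Benjamini and Schramm (2001), Benjamini, Curien and Georgakopoulos (2012), and Ding, Lee and Peres (2013). The separators that we use go back to Lipton and Tarjan (1979) and Robertson and Seymour (1984). To our knowledge, the hitting estimate of Lemma \ref{lem:hit} and the obstruction of Proposition \ref{prop:lags} are new.

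\section{Preliminaries}\label{sec:prelim}

For any reversible process, we write $\mu$ for the stationary law, $P_t$ for the transition operators, $\L$ for the generator, and $\cE(g)=-\langle g,\L g\rangle$ for the energy. Norms and inner products are those of $\mathbb L^2(\mu)$. The symbol $\Rightarrow$ denotes convergence in law.

\subsection{Dynamical System Setting}

\begin{assumption}[Langevin Diffusion]\label{a1}
The potential $U$ is in $C^2(\R^d)$, the function $e^{-U}$ is integrable, and $\frac12|\nabla U|^2-\Delta U\to\infty$ at infinity. The process $(\theta_t)_{t\in\R}$ is the stationary solution of the equation in \eqref{eq:model}.
\end{assumption}

This is the assumption of BCS. It gives $-\L=-\Delta+\nabla U\cdot\nabla$ a discrete spectrum $0=\lambda_0<\lambda_1\le\cdots$, with orthonormal eigenfunctions $\varphi_0=1,\varphi_1,\dots$.

\begin{assumption}[Observations]\label{a2}
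Given $\theta$, the variables $Z_t$, $t\in\R$, are independent with laws $q(\theta_t,\cdot)$, where $q$ is a Borel probability kernel from $\R^d$ to $\R^m$.
\end{assumption}

We call $(U,q)$ a \emph{$d$-factor model}. Its \emph{law} is the law of the data $(Z_{j\tau})_{j\in\Z}$. It is \emph{smooth and noiseless} if $U\in C^\infty$ and $Z_t=H(\theta_t)$ with $H\in C_c^\infty$. Appending an independent unobserved coordinate shows that $\M_d\subset\M_{d+1}$.

A \emph{hidden reversible process} has the form $Z_t=H(X_t)$, where $H$ is Borel and $(X_t)_{t\in\R}$ is a stationary reversible Markov process on a standard Borel space. The sampled laws of such processes form $\mathcal R$. We assume no regularity of paths, so every factor model is included by taking $X=(\theta,Z)$. The operators $P_t=P_{t/2}^2$ are nonnegative and decrease in $t$. Hence $P_t=P_1^t$ for all $t>0$.

\begin{definition}
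In a factor model, a function $f$ on $\R^d$ is \emph{recoverable} if $f(\theta_0)$ is almost surely a measurable function of $(Z_t)_{t>0}$. The \emph{rank} of the model is the largest number of recoverable $C^1$ functions whose gradients are linearly independent at some point.
\end{definition}

If $f$ and $g$ are recoverable and $C^1$, then $\nabla f\cdot\nabla g$ is recoverable. Indeed, its value at $\theta_0$ is the limit in probability of
\[
\frac1{2sJ}\sum_{j=1}^J\big(f(\theta_{js})-f(\theta_{(j-1)s})\big)\big(g(\theta_{js})-g(\theta_{(j-1)s})\big)
\]
as $s\to0$ and then $J\to\infty$.

\begin{example}[Additive Noise and Scalar Series]\label{ex:rank}
Let $Z_t=H(\theta_t)+\eta_t$, where $H$ is $C^1$ and the $\eta_t$ are i.i.d.\ and independent of $\theta$. The empirical law of $Z_1,Z_{1/2},\dots,Z_{1/n}$ converges to the noise law translated by $H(\theta_0)$. Thus $H$ is recoverable, and the rank of the model is at least the maximal rank of $DH$. It can be larger. For the scalar map $H(x)=\sum_{j\le d}jx_j^2$, taking inner products of gradients shows that $\sum_j j^px_j^2$ is recoverable for every integer $p\ge1$. By the Vandermonde determinant, this model has rank $d$.
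\end{example}

\subsection{Chains on Graphs}

A \emph{chain} will mean a stationary reversible continuous-time Markov chain on the vertices of a finite graph that jumps only along edges. It need not be irreducible. It has \emph{type 1} if the graph is a forest and \emph{type 2} if the graph is planar. Each type is preserved by rescaling time, deleting vertices and taking disjoint unions.

The forward--backward martingale decomposition of Lyons and Zheng (1988), together with Doob's inequality, gives a universal constant $C$ such that
\begin{equation}\label{eq:max}
\E\sup_{0\le t\le T}|g(X_t)-g(X_0)|^2\le CT\,\cE(g)
\end{equation}
for every chain and every function $g$.

Let $\widehat{\R}^m$ be the one-point compactification of $\R^m$. For $k\in\{1,2\}$, consider the sampled laws of chains of type $k$, observed through arbitrary kernels as in Assumption \ref{a2}. Let $\cC_k$ be their closure among probability measures on $(\widehat{\R}^m)^\Z$. This set is compact. It is convex because disjoint unions are allowed.

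\begin{lemma}\label{lem:grid}
For $k\in\{1,2\}$, we have $\overline{\M}_k\subset\cC_k$.
\end{lemma}

\begin{proof}
It suffices to approximate one model. Convolve $q$ in the state variable with a narrow Gaussian. For bounded $\phi$, the resulting functions $q\phi$ are continuous and converge almost everywhere to the original one. We may therefore assume that they are continuous.

On $\delta\Z^k\cap[-R,R]^k$, let a chain jump from $x$ to a nearest neighbor $y$ at rate $\delta^{-2}e^{(U(x)-U(y))/2}$. It has type $k$ and is reversible for the weights $e^{-U}$. Let $\delta\to0$, and let $R\to\infty$ slowly. The stationary laws converge to $\mu$, and the infinitesimal means and covariances converge locally uniformly to $-\nabla U$ and $2I$. The martingale problem for $\theta$ is well posed, so the chains converge weakly to $\theta$ (Ethier and Kurtz, 1986, Theorem 7.4.1).
\end{proof}

The next lemma allows us to condition on a set that is nearly invariant.

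\begin{lemma}\label{lem:restrict}
Let $X$ be a chain and let $A$ be a set with $\mu(A)>0$ and $\bP(X_1\notin A\mid X_0\in A)\le\eta$. There is a chain $X'$, obtained from $X$ by deleting vertices, whose law on $[0,T]$ is within $C(1+T)\eta$ in total variation of the law of $X$ given $X_0\in A$. This holds for every $T$, with $C$ universal.
\end{lemma}

\begin{proof}
We may assume that $\eta$ is small. Put $g=P_1\one_A$. Both $(1-e^{-\lambda})^2$ and $\lambda e^{-2\lambda}$ are at most $1-e^{-\lambda}$ for $\lambda\ge0$. The spectral theorem therefore gives
\[
\|g-\one_A\|^2\le\eta\mu(A),\qquad \cE(g)\le\eta\mu(A).
\]
Keep the vertices of $A'=\{g>1/2\}$ and suppress all jumps out of $A'$. This chain is reversible for $\mu(\cdot\mid A')$. We have $\mu(A\triangle A')\le4\eta\mu(A)$ and $\mu(A\cap\{g\le3/4\})\le16\eta\mu(A)$. By \eqref{eq:max}, the probability of starting in $\{g>3/4\}$ and leaving $A'$ by time $T$ is at most $CT\eta\mu(A)$. Couple the initial states optimally and run the two chains together until this exit.
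\end{proof}

\section{Rigidity of One and Two Factors}\label{sec:rigid}

\begin{theorem}\label{thm:rigid}
Let $k\in\{1,2\}$. If a factor model, of any dimension, has rank larger than $k$, then its law does not belong to $\cC_k$. In particular, it does not belong to $\overline{\M}_k$.
\end{theorem}

We first prove the hitting estimate, then deduce an obstruction for functions of the state, and finally pass from the observations to the state.

\subsection{A Separator That Can Be Named in Advance}

A \emph{tree decomposition} of a graph consists of a finite tree $\cT$ and, for each of its nodes, a set of vertices called a \emph{bag}. The two ends of every edge must lie in a common bag. For every vertex $x$, the nodes whose bags contain $x$ must form a nonempty subtree $\cT_x$.

\begin{lemma}\label{lem:hit}
Let $X$ be a chain, fix a tree decomposition of its graph, and put $T=1024$. One can assign a bag $B(x)$ to each vertex $x$ so that
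\[
\bP\big(X_t\in B(X_0)\text{ for some }t\in[1,T]\big)\ge3/8 .
\]
\end{lemma}

\begin{proof}
Root $\cT$, and define the height of a node as minus its distance from the root. Let $h(x)$ be the height of the top node of $\cT_x$. For a time interval $I$, let $\cT_I$ be the union of the trees $\cT_{X_t}$ over $t\in I$, and let $hI=\max_{t\in I}h(X_t)$. The chain jumps along edges, so $\cT_I$ is a subtree. Its top node has height $hI$.

Let $a(x)$ be an integer median of $h[0,1]$ given $X_0=x$. Let $b(x)$ be the node of height $a(x)$ on the path from the top of $\cT_x$ to the root, and let $B(x)$ be its bag. Suppose that
\begin{equation}\label{eq:sandwich}
h[0,1]\le a(X_0)\le h[1,T].
\end{equation}
By the first inequality, every node of $\cT_{[0,1]}$ is $b(X_0)$ or a descendant of it. The subtree $\cT_{[1,T]}$ meets $\cT_{[0,1]}$ and contains a node of height at least $a(X_0)$. It must therefore contain $b(X_0)$, which means that $B(X_0)$ is hit during $[1,T]$. The first inequality in \eqref{eq:sandwich} has probability at least $1/2$. It remains to show that the second fails with probability at most $1/8$.

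Given $X_0$, the paths $(X_t)_{t\ge0}$ and $(X_{-t})_{t\ge0}$ are independent and have the same law, apart from their values at jump times. By the definition of the median and by stationarity,
\begin{equation}\label{eq:record}
\tfrac12\,\bP\big(h[1,T]<a(X_0)\big)\le\bP\big(h[-1,0]>h[1,T]\big)\le\bP(F),
\end{equation}
where $F=\{h[0,2]>h[2,T+1]\}$. If $F$ occurs in both directions of time, then so does
\[
G=\big\{h[-2,2]>\max\big(h[-T-1,-2],\,h[2,T+1]\big)\big\}.
\]
Hence $\bP(F)^2\le\E[\bP(F\mid X_0)^2]\le\bP(G)$. The translates of $G$ by the times $0,4,\dots,1020$ are disjoint: if two occurred, each of the two central windows would have a strictly larger maximum than the other. Thus $\bP(G)\le1/256$ and $\bP(F)\le1/16$. Now apply \eqref{eq:record}.
\end{proof}

\subsection{Gaussian Increments at Two Lags}

\begin{proposition}\label{prop:lags}
Let $k\in\{1,2\}$ and $r=k+1$. There is no sequence of chains $X^n$ of type $k$ and of maps $u_n$ from their vertices to $\R^r$ such that
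\[
u_n(X^n_t)-u_n(X^n_0)\Rightarrow\mathcal N(0,2tI_r)\qquad\text{for }t=1\text{ and }t=2 .
\]
\end{proposition}

\begin{remark}
Equivalently, at one of the two lags the L\'evy--Prokhorov distance from the Gaussian law exceeds a universal positive constant. This constant does not depend on the graph, the jump rates or the map.
\end{remark}

\begin{proof}
Suppose that such a sequence exists. We drop the index $n$.

\emph{Step 1: the increments become independent of the present state.} For $p\in\Z^r$, put $e_p=\exp(ip\cdot u)$. By hypothesis, $\langle e_p,P_te_p\rangle\to e^{-t|p|^2}$ for $t=1,2$. Expanding the square gives $\|P_1e_p-e^{-|p|^2}e_p\|\to0$. The spectral measure of $e_p$ for $-\L$ therefore converges to the point mass at $|p|^2$, and
\[
\|P_te_p-e^{-t|p|^2}e_p\|\to0\qquad\text{for all }t>0 .
\]
Let $0=t_0<\dots<t_J$ and $p_1,\dots,p_J\in\Z^r$. Conditioning successively at $t_{J-1},\dots,t_0$ and using stationarity, we obtain
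\begin{equation}\label{eq:cond}
\E\Big[\prod_{j=1}^Je^{ip_j\cdot(u(X_{t_j})-u(X_{t_{j-1}}))}\,\Big|\,X_0\Big]\longrightarrow\prod_{j=1}^Je^{-|p_j|^2(t_j-t_{j-1})}\qquad\text{in }\mathbb L^1 .
\end{equation}

\emph{Step 2: a modification with continuous limiting paths.} Define the $\mathbb C^r$-valued functions
\[
v=(e^{iu^1},\dots,e^{iu^r}),\qquad w=2(I-\L)^{-1}v .
\]
Step 1 gives $\|w-v\|\to0$. The coordinates of $w$ are bounded by $2$, and those of $\L w=w-2v$ by $4$. In particular, $\cE(w)\le8r$. Apply Doob's $\mathbb L^4$ inequality to the martingale $w(X_t)-w(X_0)-\int_0^t\L w(X_s)\,\d s$. For $\delta\le1$, it yields
\[
\limsup_n\E\sup_{t\le\delta}|w(X_t)-w(X_0)|^4\le C\limsup_n\E|w(X_\delta)-w(X_0)|^4+C\delta^4\le C'\delta^2,
\]
where the last bound follows from \eqref{eq:cond}. Take a union bound over $\lceil T/\delta\rceil$ consecutive intervals. It shows that the paths $(w(X_t))_{t\le T}$ are tight and that their limits are continuous.

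\emph{Step 3: the path hits a thin set determined by $X_0$.} If $k=1$, complete the forest to a rooted tree. The bags consisting of a vertex and its parent form a tree decomposition. By Lemma \ref{lem:hit}, with probability at least $3/8$ the path $w(X)$ visits, during $[1,T]$, a set $\Gamma(X_0)$ of at most two points.

If $k=2$, add edges to make the graph a plane triangulation, after adding vertices of mass zero if there are fewer than three. The chain does not use the new edges. Give each edge $xy$ the length $|w(x)-w(y)|$. Fix a vertex $o$, let $\rho$ be the distance from $o$, and choose a spanning tree of shortest paths from $o$.

The edges outside the spanning tree are dual to a tree $\cT$ whose nodes are the faces. Give each face the bag formed by the three tree paths from its corners to $o$. This is the standard tree decomposition of a triangulation (Robertson and Seymour, 1984; Eppstein, 2000). To check it, note that every edge borders a face. Also, the faces whose bags contain $x$ are those touching the subtree formed by $x$ and its descendants. Walking around that subtree visits all of these faces and crosses no edge of the spanning tree.

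On every edge, $|\rho(x)-\rho(y)|\le|w(x)-w(y)|$. Hence $\cE(\rho)\le\cE(w)\le8r$. By \eqref{eq:max}, there is an $R$, independent of $n$, such that
\[
\bP\Big(\sup_{t\le T}|\rho(X_t)-\rho(X_0)|>R\Big)\le1/8 .
\]
Along each of the three paths in $B(x)$, the function $\rho$ is arclength. The vertices with $|\rho-\rho(x)|\le R$ are therefore mapped by $w$ into a polygonal curve of length at most $2R$. Let $\Gamma(x)$ be the union of these three curves. Lemma \ref{lem:hit} gives
\begin{equation}\label{eq:hit}
\bP\big(w(X_t)\in\Gamma(X_0)\text{ for some }t\in[1,T]\big)\ge1/4 .
\end{equation}
Thus \eqref{eq:hit} holds for both values of $k$.

\emph{Step 4: passage to the limit.} Parametrize each curve by a $1$-Lipschitz map from $[0,2R]$ into a fixed compact subset of $\mathbb C^r$. Such maps form a compact set. Along a subsequence, the curves or points that make up $\Gamma(X_0)$ converge in law jointly with the path $w(X)$. Call the limit $(\Gamma,Y)$.

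By \eqref{eq:cond}, given $(\Gamma,Y_0)$, the process $Y$ is a Brownian motion on the torus $(S^1)^r\subset\mathbb C^r$. Meeting $\Gamma$ during $[1,T]$ is preserved under uniform limits, so it has probability at least $1/4$ by \eqref{eq:hit}.

If $r=2$, then $\Gamma$ is finite, and planar Brownian motion does not hit points. If $r=3$, then $\Gamma$ has finite one-dimensional Hausdorff measure. A compact subset of $\R^3$ with this property has zero Newtonian capacity (Mattila, 1995, Theorem 8.7). By Kakutani's theorem, Brownian motion does not hit it (M\"orters and Peres, 2010, Theorem 8.20). Lifting from the torus to $\R^r$, we obtain a contradiction in both cases.
\end{proof}

\subsection{From the Observations to the State}

A quantity that can be read both from the past and from the future is nearly a function of the state in any approximating Markov model.

\begin{lemma}\label{lem:recover}
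Let the time set be $\R$ or $\tau\Z$. Let $Z^n$ be observations of chains $X^n$, and suppose that $Z^n\Rightarrow Z$ in finite-dimensional distributions. Let $(Z,Y)$ be stationary, where $Y_0$ is a bounded random vector. Suppose that $Y_0$ is almost surely a function of $(Z_t)_{t>0}$ and also a function of $(Z_t)_{t<0}$. Then, on any prescribed countable set of times, $(Z^n,g_n(X^n))\Rightarrow(Z,Y)$ for suitable functions $g_n$.
\end{lemma}

\begin{proof}
Fix $\eta>0$. Choose continuous functions $F^+$ and $F^-$ of finitely many $\widehat{\R}^m$-valued observations, at positive and at negative times respectively, with $\|F^\pm(Z)-Y_0\|\le\eta$. Put $g_n(x)=\E[F^+(Z^n)\mid X^n_0=x]$. By the Markov property, $g_n(X_0^n)$ is also the conditional expectation given $X_0^n$ and the past observations. Therefore
\[
\limsup_n\|F^+(Z^n)-g_n(X^n_0)\|\le\limsup_n\|F^+(Z^n)-F^-(Z^n)\|\le2\eta .
\]
By stationarity the same bounds hold for every time shift. The shifts of $F^+(Z^n)$ converge in law jointly with $Z^n$. Let $\eta$ tend to zero slowly with $n$.
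\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rigid}]
Suppose that observations $Z^n$ of chains of type $k$ converge to $Z$ at the times in $\tau\Z$. We first extend the convergence to all real times. For $t_0<\dots<t_J$ and continuous functions $\phi_j$ on $\widehat{\R}^m$, every model satisfies
\[
\E\prod_{j=0}^J\phi_j(Z_{t_j})=\big\langle1,\,h_0P_{t_1-t_0}h_1\cdots P_{t_J-t_{J-1}}h_J\big\rangle,\qquad h_j=q\phi_j .
\]
For $t>0$, the function $\kappa\mapsto\kappa^{t/\tau}$ is a uniform limit on $[0,1]$ of polynomials without constant term. Since $P_t=P_\tau^{t/\tau}$, the expectation above is approximated, uniformly over all models, by fixed linear combinations of expectations at distinct times in $\tau\Z$. Hence $Z^n\Rightarrow Z$ at all real times.

Let $f=(f_1,\dots,f_{k+1})$ be recoverable and $C^1$, with independent gradients at some point. After a linear change of $f$, the matrix $\Sigma=Df\,Df^\top$ equals $I$ at that point. Fix $\eta>0$ and put $A=\{x:|\Sigma(x)-I|<\eta\}$. This set is open and nonempty, and $\one_A$ is recoverable.

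Condition on $\theta_0\in A$ and let $s\to0$. The probability that $\theta_s\in A$ tends to one. For $t=1,2$, the vector $s^{-1/2}(f(\theta_{st})-f(\theta_0))$ converges in law to a mixture of the distributions $\mathcal N(0,2t\Sigma(x))$, $x\in A$.

Now fix $s$ and apply Lemma \ref{lem:recover} to $Y_t=(\arctan f(\theta_t),\one_A(\theta_t))$, with the arctangent taken in each coordinate. By reversibility, $Y_0$ is a function of the past observations as well as of the future ones. We obtain maps $f_n$ and sets $A_n$ such that
\[
(f_n,\one_{A_n})(X^n)\Rightarrow(f,\one_A)(\theta)\qquad\text{jointly at the times }0,s,2s .
\]
Measure time in units of $s$, apply Lemma \ref{lem:restrict} to $A_n$, and put $u=s^{-1/2}f_n$. The restricted chains still have type $k$. Let $n\to\infty$, then $s\to0$, then $\eta\to0$. A diagonal sequence contradicts Proposition \ref{prop:lags}. The last assertion follows from Lemma \ref{lem:grid}.
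\end{proof}

\section{Universality of Three Factors}\label{sec:universal}

We now show that the obstruction disappears in dimension three, and that the approximating models can reproduce the spectrum as well.

\begin{theorem}\label{thm:universal}
Let $Z=H(X)$ be a hidden reversible process. There are smooth noiseless three-factor models $H_n(\theta^n)$ with the following properties.
\begin{enumerate}
\item[(i)] Their laws converge to that of $(Z_{j\tau})_{j\in\Z}$. If $H$ takes finitely many values, each finite-dimensional distribution converges in total variation.
\item[(ii)] If $P_1$ is compact, the ordered eigenvalues of the operators $P^n_1$ converge to those of $P_1$.
\item[(iii)] If, in addition, the largest $\ell+1$ eigenvalues of $P_1$ are positive and simple, with normalized eigenfunctions $1,\varphi_1,\dots,\varphi_\ell$, then $(\varphi^n_1,\dots,\varphi_\ell^n)(\theta^n)\Rightarrow(\varphi_1,\dots,\varphi_\ell)(X)$ on $\tau\Z$ for a suitable choice of signs.
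\end{enumerate}
\end{theorem}

The geometric step is the following lemma, whose proof is given in Appendix \ref{app}.

\begin{lemma}\label{lem:wells}
Consider a chain on a bipartite graph, with stationary masses $m_a>0$ and transition operators $Q_t$. There are Langevin diffusions in $\R^3$, indexed by $\veps$, with smooth potentials satisfying Assumption \ref{a1}, and boxes $W_a^\veps$ with disjoint closures, such that as $\veps\to0$,
\[
\mu_\veps(W^\veps_a)\to m_a,\qquad \|P^\veps_t-J_\veps Q_tJ_\veps^*\|\to0\quad(t>0).
\]
Here $J_\veps g=\sum_ag_a\one_{W_a^\veps}$, and the norm is the operator norm.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:universal}]
Take a finite partition of the state space into cells $E_1,\dots,E_M$ of positive measure, with conditional expectation $\Pi$. For $s>0$, the operator $K=\Pi P_s\Pi$ is nonnegative and defines a reversible transition matrix on the cells. Let a chain on $\{1,\dots,M\}\times\{+,-\}$ jump from $(i,\pm)$ to $(j,\mp)$ at rate $K(i,j)/s$. Its graph is bipartite, and it is reversible for the masses $\mu(E_i)/2$. Its generator is $(K-I)/s$ on functions that ignore the sign. On functions that are odd in the sign, it is $(-K-I)/s\le-1/s$.

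Refine the partitions along a generating sequence, and then let $s\to0$. On $\mathbb L^2(\mu)$,
\begin{equation}\label{eq:two}
e^{t(\Pi P_s\Pi-I)/s}\longrightarrow e^{t(P_s-I)/s}\longrightarrow P_t .
\end{equation}
The first convergence is strong, and it holds in norm if $P_1$ is compact. The second holds in norm, because $\exp(t(\kappa^s-1)/s)\to\kappa^t$ uniformly for $\kappa\in[0,1]$.

Choose functions $H_\Pi$ that are constant on cells and converge to $H$ in measure. If $H$ is finite-valued, take $H_\Pi=H$. For bounded continuous $\phi$, multiplication by $\phi(H_\Pi)$ converges strongly to multiplication by $\phi(H)$. By \eqref{eq:two}, the chain observed through $H_\Pi$ converges in law to $Z$. In the compact case, norm convergence gives convergence of the ordered eigenvalues, and $\mathbb L^2$ convergence of the eigenfunctions in (iii) up to sign. The odd functions contribute only eigenvalues at most $e^{-1/s}$ at time one.

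Apply Lemma \ref{lem:wells} to each of these chains. Choose a map in $C_c^\infty$ which, on the boxes of $(i,+)$ and $(i,-)$, takes the value of $H_\Pi$ on $E_i$. Since $J_\veps^*J_\veps\to I$ and $\one_{W_a^\veps}J_\veps=J_\veps\one_{\{a\}}$, the sequence of boxes visited at the sampling times converges in law to the chain. Norm convergence again carries over the eigenvalues and the simple eigenfunctions. A diagonal sequence has all the stated properties.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For $d\ge3$, Theorem \ref{thm:universal} gives $\M_d\subset\mathcal R\subset\overline{\M}_3$. To obtain the equalities, we check that $\mathcal R$ is closed. Let the sampled laws of $H_n(X^n)$ converge. Let $\mathcal W$ be the countable set of expressions built from the coordinates of $\tanh H$ by taking products and applying $P_t$, for positive $t\in\tau\mathbb Q$. In the $n$th model, each $w\in\mathcal W$ defines a function $w_n$ with values in $[-1,1]$.

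Along a subsequence, $(w_n(X^n_t))_{w\in\mathcal W,\,t\in\tau\mathbb Q}$ converges in law to a stationary, time-symmetric process $Y$ in $[-1,1]^{\mathcal W}$. The identities
\[
Y_t^{ww'}=Y_t^wY_t^{w'},\qquad \E[Y^w_{s+t}\mid Y_{s'},\ s'\le s]=Y_s^{P_tw}
\]
pass to the limit, the second by testing against products of coordinates. So $Y$ is Markov. Its transition operators are the rational powers of a nonnegative operator. The real positive powers are norm limits of these, so they are Markov operators and extend $Y$ to real times. The limiting observations are a function of $Y$, and hence $\mathcal R$ is closed.

The strict inclusions follow from Theorem \ref{thm:rigid} and the scalar models of rank two and three in Example \ref{ex:rank}. The $D$-factor model in the statement has rank $D$ by the same example. Theorems \ref{thm:rigid} and \ref{thm:universal} then give the last assertion.
\end{proof}

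\section{Applications to Linear Reduction and Testing}\label{sec:apps}

\subsection{Eigenfunctions as Independent Linear Diffusions}

Given rates $0<\omega_1\le\dots\le\omega_\ell$, let $\xi$ be the stationary solution of
\[
\d\xi^i_t=-\omega_i\xi_t^i\,\d t+\sqrt{2\omega_i}\,\d B^i_t,\qquad i=1,\dots,\ell,
\]
with independent Brownian motions $B^i$. When $\omega_i=\lambda_i$, this is the only Gaussian process with the same means and covariances as $(\varphi_1,\dots,\varphi_\ell)(\theta)$. It is thus the natural target of the linear reduction.

\begin{theorem}\label{thm:linear}
There are Langevin diffusions $\theta^n$ in $\R^d$, satisfying Assumption \ref{a1}, whose leading orthonormal eigenfunctions satisfy $(\varphi_1^n,\dots,\varphi^n_\ell)(\theta^n)\Rightarrow\xi$ on $\tau\Z$ if and only if
\[
\omega_\ell\le2\omega_1\qquad\text{and}\qquad\big(\ell\le d\ \text{ or }\ d\ge3\big).
\]
\end{theorem}

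\begin{proof}
Suppose that the convergence holds. The process $\xi$ is a factor model of rank $\ell$, and the eigenfunction processes are $d$-factor models. Theorem \ref{thm:rigid} gives the second condition.

Each $\varphi_i^n$ has the same second moment as its limit, so the squares are uniformly integrable. Covariances therefore converge, and $\lambda^n_i\to\omega_i$. The inner products of $\cos\varphi_1^n$ with $\varphi_1^n,\dots,\varphi_\ell^n$ tend to zero. By the spectral expansion, the autocovariance of $\cos\varphi_1^n(\theta^n)$ at a lag $t\in\tau\mathbb N$ is at most $e^{-\omega_\ell t}+o(1)$. Its limit is
\[
\operatorname{Cov}(\cos\xi_0^1,\cos\xi_t^1)=e^{-1}\big(\cosh(e^{-\omega_1t})-1\big)\ge\tfrac12e^{-1-2\omega_1t}.
\]
Letting $t\to\infty$ gives $\omega_\ell\le2\omega_1$.

Conversely, the law of $\xi$ is continuous in the rates, so we may assume $\omega_1<\dots<\omega_\ell<2\omega_1$. The eigenvalues of $\xi$ are the sums $\sum_in_i\omega_i$ with integers $n_i\ge0$. Its leading $\ell$ nonconstant eigenfunctions are therefore its coordinates, and their eigenvalues are simple. If $\ell\le d$, use the potential $\frac12\sum_i\omega_ix_i^2$. If $d\ge3$, use Theorem \ref{thm:universal}(iii). In either case, fill the remaining dimensions with independent Ornstein--Uhlenbeck coordinates of rate $3\omega_1$.
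\end{proof}

\subsection{Testing the Number of Factors}

A \emph{test} is a Borel function $\Phi_N$ of $(Z_\tau,\dots,Z_{N\tau})$ with values in $[0,1]$, read as the probability of rejection. Its size for the hypothesis of at most $k$ factors is $\sup_{\nu\in\M_k}\E_\nu\Phi_N$.

\begin{theorem}\label{thm:test}
\leavevmode
\begin{enumerate}
\item[(i)] For $k\in\{1,2\}$, there is a sequence of tests whose size tends to zero and whose power tends to one under every factor model of rank larger than $k$.
\item[(ii)] For $k\ge3$ and every $N$, the power of any test under any factor model is at most its size. For any $\ell$ and $\veps>0$, this remains true if the null hypothesis contains only the smooth noiseless three-factor models whose eigenvalues $\lambda_1,\dots,\lambda_\ell$ are within $\veps$ of those of the alternative.
\end{enumerate}
\end{theorem}

\begin{remark}
Part (i) requires no lower bound on the spectral gap under the null hypothesis. Part (ii) shows that the failure for $k\ge3$ is not caused by slow mixing.
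\end{remark}

\begin{proof}
(i) We first show that $\cC_k$ is stable under conditioning on a shift-invariant event $G$ of positive probability. Let $\nu\in\cC_k$. Up to null sets, $G$ is determined by the past and also by the future. Apply Lemma \ref{lem:recover} with $Y_t=\one_G$, and put $A_n=\{g_n>1/2\}$. Given $X_0^n\in A_n$, the observations converge to $\nu(\cdot\mid G)$, and $X^n_\tau\in A_n$ with probability tending to one. Lemma \ref{lem:restrict} gives $\nu(\cdot\mid G)\in\cC_k$.

Let $\Psi$ be a continuous function of finitely many $\widehat{\R}^m$-valued observations, with $\E_\nu\Psi\le0$ for all $\nu\in\cC_k$. Let $S_N\Psi$ be the sum of $N$ consecutive shifts of $\Psi$. Under each $\nu\in\cC_k$, the ergodic limit of $S_N\Psi/N$ is almost surely nonpositive. Otherwise, conditioning on its being positive would contradict the choice of $\Psi$.

Thus $a_N(\nu)=\E_\nu(S_N\Psi)_+$ satisfies $a_N(\nu)/N\to0$. The functions $a_N$ are continuous in $\nu$ and subadditive in $N$. Given $\delta>0$, cover the compact set $\cC_k$ by finitely many open sets $\{a_{N_i}<\delta N_i\}$. Subadditivity then gives $\limsup_N\sup_\nu a_N(\nu)/N\le\delta$. So the convergence is uniform on $\cC_k$.

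Choose a sequence $(\Psi_j)$ that is uniformly dense among such functions. Since $\cC_k$ is compact and convex, each law outside it gives positive mean to some $\Psi_j$. Reject when the sample average of some $\Psi_j$ with $j\le J_N$ exceeds $1/J_N$. If $J_N\to\infty$ slowly enough, the size tends to zero by Markov's inequality and Lemma \ref{lem:grid}. Factor models are ergodic, so the statement on power follows from Theorem \ref{thm:rigid}.

(ii) Let $X=(\theta,Z)$ be the alternative, with stationary law $\mu$, and fix $\eta>0$. The law of $(X_\tau,\dots,X_{N\tau})$ has a density with respect to $\mu^{\otimes N}$. By martingale convergence, there is a finite partition $(E_i)$ with the following property. Replacing each $X_{j\tau}$ by an independent draw from $\mu$ conditioned on its cell changes the joint law by at most $\eta$ in total variation.

Let $i_t$ be the cell of $X_t$, and let the labels $l_t$ be i.i.d., uniform on $\{1,\dots,L\}$ and independent of $X$. Independently, draw a table $z$ with independent entries $z(i,l)$, each having the law of $Z_0$ given $X_0\in E_i$. For a fixed table, $z(i_t,l_t)$ is a finite-valued hidden reversible process. The transition operator of its state $(X_t,l_t)$ is compact and has the same nonzero spectrum as that of $\theta$. By Theorem \ref{thm:universal}(i) and (ii), its rejection probability is at most the size over the restricted null hypothesis.

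The $N$ sampled labels are distinct with probability at least $1-N^2/L$. Averaging over the table therefore gives a law within $\eta+N^2/L$ of that of $(Z_\tau,\dots,Z_{N\tau})$ in total variation. Let $L\to\infty$ and $\eta\to0$.
\end{proof}

\section{Conclusions}\label{sec:conclusion}

Without quantitative bounds on the potential and the observation map, a Langevin model with three factors approximates every hidden reversible process. Models with one or two factors obey a rank constraint that persists under limits, noise and discrete sampling. This threshold determines whether the number of factors can be tested. Together with the condition $\omega_\ell\le2\omega_1$, it also determines when the leading eigenfunctions can behave like independent linear diffusions.

The results have three limitations. The constant in Proposition \ref{prop:lags} and the tests in Theorem \ref{thm:test} come from compactness and are not explicit. The three-factor approximations have derivatives that grow without bound, so inference on $d$ under regularity bounds is not ruled out. Finally, Theorem \ref{thm:rigid} does not decide whether a higher-dimensional model of rank at most two, such as a single linear observation of a three-dimensional diffusion, is a limit of two-factor models.

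\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Bahadur, R.\ R.\ and L.\ J.\ Savage (1956). The nonexistence of certain statistical procedures in nonparametric problems. \emph{Ann.\ Math.\ Statist.} 27.
\item Baker, G., A.\ Capponi and J.\ A.\ Sidaoui (2025). Data-driven dynamic factor modeling via manifold learning. arXiv:2506.19945.
\item Benjamini, I., N.\ Curien and A.\ Georgakopoulos (2012). The Liouville and the intersection properties are equivalent for planar graphs. \emph{Electron.\ Commun.\ Probab.} 17.
\item Benjamini, I.\ and O.\ Schramm (2001). Recurrence of distributional limits of finite planar graphs. \emph{Electron.\ J.\ Probab.} 6.
\item Bobkov, S.\ G.\ (1999). Isoperimetric and analytic inequalities for log-concave probability measures. \emph{Ann.\ Probab.} 27.
\item Briane, M.\ and J.\ Casado-D\'iaz (2007). Asymptotic behaviour of equicoercive diffusion energies in dimension two. \emph{Calc.\ Var.\ Partial Differential Equations} 29.
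\item Camar-Eddine, M.\ and P.\ Seppecher (2002). Closure of the set of diffusion functionals with respect to the Mosco-convergence. \emph{Math.\ Models Methods Appl.\ Sci.} 12.
\item Cheng, S.-Y.\ (1976). Eigenfunctions and nodal sets. \emph{Comment.\ Math.\ Helv.} 51.
\item Colin de Verdi\`ere, Y.\ (1987). Construction de laplaciens dont une partie finie du spectre est donn\'ee. \emph{Ann.\ Sci.\ \'Ecole Norm.\ Sup.} 20.
\item Ding, J., J.\ R.\ Lee and Y.\ Peres (2013). Markov type and threshold embeddings. \emph{Geom.\ Funct.\ Anal.} 23.
\item Eppstein, D.\ (2000). Diameter and treewidth in minor-closed graph families. \emph{Algorithmica} 27.
\item Ethier, S.\ N.\ and T.\ G.\ Kurtz (1986). \emph{Markov Processes: Characterization and Convergence}. Wiley.
\item Fefferman, C., S.\ Mitter and H.\ Narayanan (2016). Testing the manifold hypothesis. \emph{J.\ Amer.\ Math.\ Soc.} 29.
\item Hasan, A., J.\ M.\ Pereira, S.\ Farsiu and V.\ Tarokh (2022). Identifying latent stochastic differential equations. \emph{IEEE Trans.\ Signal Process.} 70.
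\item Jacod, J.\ and M.\ Podolskij (2013). A test for the rank of the volatility process: the random perturbation approach. \emph{Ann.\ Statist.} 41.
\item Lipton, R.\ J.\ and R.\ E.\ Tarjan (1979). A separator theorem for planar graphs. \emph{SIAM J.\ Appl.\ Math.} 36.
\item Lyons, T.\ J.\ and W.\ Zheng (1988). A crossing estimate for the canonical process on a Dirichlet space and a tightness result. \emph{Ast\'erisque} 157--158.
\item Mattila, P.\ (1995). \emph{Geometry of Sets and Measures in Euclidean Spaces}. Cambridge University Press.
\item M\"orters, P.\ and Y.\ Peres (2010). \emph{Brownian Motion}. Cambridge University Press.
\item Robertson, N.\ and P.\ D.\ Seymour (1984). Graph minors III: planar tree-width. \emph{J.\ Combin.\ Theory Ser.\ B} 36.
\item Ryabko, D.\ (2012). Testing composite hypotheses about discrete ergodic processes. \emph{TEST} 21.
\item Shnitzer, T., R.\ Talmon and J.-J.\ Slotine (2020). Diffusion maps Kalman filter for a class of systems with gradient flows. \emph{IEEE Trans.\ Signal Process.} 68.
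\item Singer, A.\ and R.\ R.\ Coifman (2008). Non-linear independent component analysis with diffusion maps. \emph{Appl.\ Comput.\ Harmon.\ Anal.} 25.
\item Wang, Y., W.\ Wang, H.\ Li, M.\ Gong and K.\ Zhang (2026). Disentangling continuous-time latent dynamics: identifiability of latent SDEs via diffusion shifts. arXiv:2606.28228.
\end{list}}

\appendix
\section{The Three-Dimensional Potential}\label{app}

We prove Lemma \ref{lem:wells}. Label the two sides of the graph by $(i,+)$ and $(j,-)$, with $1\le i,j\le M$. The energy of the chain has the form
\[
\cE(g)=\sum_{i,j}c_{ij}(g_{i,+}-g_{j,-})^2,
\]
where we keep only the pairs with $c_{ij}>0$. Put $I_i=(i-\frac14,i+\frac14)$. We use two layers of perpendicular bars as wells and join them by vertical channels:
\begin{gather*}
W_{i,+}=(0,M+1)\times I_i\times(1,3),\qquad W_{j,-}=I_j\times(0,M+1)\times(-3,-1),\\
C_{ij}=I_j\times I_i\times(-2,2).
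\end{gather*}
The channels are disjoint, and $C_{ij}$ meets only the wells $W_{i,+}$ and $W_{j,-}$.

On an interval $(y,z)$, the bump $\exp(-1/((x-y)(z-x)))$, extended by zero, is smooth and log-concave. Let $\beta_a$ be the product of such bumps on $W_a$, normalized to a probability density. Let $\beta_{ij}=b_{ij}(x_1,x_2)\alpha(x_3)$ be the product on $C_{ij}$, scaled so that $\int b_{ij}=1$ and $\int_{-1}^1\alpha^{-1}=1$. With $\gamma$ the standard Gaussian density, set
\[
\sigma_\veps=\sum_am_a\beta_a+\veps\sum_{i,j}c_{ij}\beta_{ij}+\veps^2\gamma,\qquad \cE_\veps(f)=\frac1\veps\int\sigma_\veps|\nabla f|^2 .
\]
The potential $U=-\log\sigma_\veps$ is smooth and is quadratic outside a compact set. The form $\cE_\veps$ on $\mathbb L^2(\sigma_\veps)$ describes its Langevin diffusion run at speed $1/\veps$. After space is multiplied by $\sqrt\veps$, this is the Langevin diffusion with potential $U(\cdot/\sqrt\veps)$, which satisfies Assumption \ref{a1}. We work before this dilation. The total mass of $\sigma_\veps$ tends to one and that of $W_a$ tends to $m_a$. Hence $Jg=\sum_ag_a\one_{W_a}$ satisfies $J^*J\to I$. Write $\bar f_a=\int\beta_af$.

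\emph{Concentration on the wells.} Every log-concave probability density satisfies a Poincar\'e inequality (Bobkov, 1999). So $\int\beta_a(f-\bar f_a)^2\le C\veps\,\cE_\veps(f)$. Now let $\beta$ be $\gamma$ or some $\beta_{ij}$. There is a ball on which both $\beta$ and some $\beta_a$ are bounded below. Estimating the $\beta$-mean of $f$ on that ball, the Poincar\'e inequality for $\beta$ gives
\begin{equation}\label{eq:overlap}
\int\beta f^2\le C\int\beta|\nabla f|^2+C\int\beta_af^2 .
\end{equation}
Summing these bounds with their weights, we obtain
\begin{equation}\label{eq:compact}
\|f-J\bar f\|^2\le C\veps\big(\cE_\veps(f)+\|f\|^2\big).
\end{equation}

\emph{Lower bound.} Suppose that $\cE_\veps(f_\veps)+\|f_\veps\|^2$ is bounded and that $\bar f_\veps\to g$. Then $f_\veps\to g_a$ in measure on $W_a$. By \eqref{eq:overlap}, $f_\veps$ is bounded in $\mathbb L^2(\beta_{ij})$. The averages $\psi_\veps(x_3)=\int b_{ij}f_\veps\,\d x_1\d x_2$ are bounded in $H^1_{\rm loc}(-2,2)$, hence locally equicontinuous. They converge to $g_{i,+}$ on $(1,2)$ and to $g_{j,-}$ on $(-2,-1)$, and so also at $\pm1$. By the Cauchy--Schwarz inequality,
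\[
\int\beta_{ij}|\nabla f_\veps|^2\ge\int_{-1}^1\alpha\,(\psi_\veps')^2\ge\big(\psi_\veps(1)-\psi_\veps(-1)\big)^2 .
\]
Therefore $\liminf\cE_\veps(f_\veps)\ge\cE(g)$.

\emph{Upper bound.} Given $g$, let $f=g_a$ on $W_a$. On the part of $C_{ij}$ with $|x_3|\le1$, interpolate by a function of $x_3$ with derivative $(g_{i,+}-g_{j,-})/\alpha(x_3)$. Extend $f$ to a bounded Lipschitz function on $\R^3$. Then $\bar f=g$ and $\cE_\veps(f)=\cE(g)+O(\veps)$.

\emph{Convergence of the operators.} Let $G_\veps=(I-\L_\veps)^{-1}$ and $G=(I-\L)^{-1}$ be the resolvents of the diffusion and the chain. Take any $h_\veps$ with $\|h_\veps\|\le1$. The function $f_\veps=G_\veps h_\veps$ minimizes $\cE_\veps(f)+\|f\|^2-2\langle f,h_\veps\rangle$, and it has bounded norm and energy. Every subsequence has a further subsequence along which $J^*h_\veps\to h$ and $\bar f_\veps\to g$. By \eqref{eq:compact} and the two bounds above, $g$ minimizes $\cE(g)+\|g\|^2-2\langle g,h\rangle$, so $g=Gh$. Using \eqref{eq:compact} once more gives $\|G_\veps-JGJ^*\|\to0$.

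Finally, $e^{-t\lambda}$ is a uniform limit on $[0,\infty)$ of polynomials in $(1+\lambda)^{-1}$ without constant term. Since $J^*J\to I$, it follows that $\|P^\veps_t-JQ_tJ^*\|\to0$. \qed

\end{document}
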